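# ON THE LARGEST RADIUS OF CONVERGENCE ATTAINABLE FOR UNIFORMLY REGULAR EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)=0$ in real Banach spaces under Argyros's hypotheses on the $m$th Fréchet derivative, with Hölder exponent $\lambda$ at the solution. We also assume a uniform bound on $F'(x)^{-1}$ in a ball of radius $\alpha\ge1$ about the solution. We determine, up to a polylogarithmic factor, the largest radius from which a method can locate the solution with $N$ evaluations, in the worst case over such operators and spaces. With $\nu=m+\lambda>1$, it is
$$\min\{\alpha^{1/\nu},\ N^{(m-1)/(\nu(\nu-1))}\}.$$
In particular, for $\alpha=\infty$ a center-Lipschitz condition on $F'$ permits at most polylogarithmic growth in $N$. The same condition on $F''$ gives $N^{1/6}$, which a damped Newton method attains. The negative results hold in $c_0$ and $C[0,1]$, for randomized methods using derivatives of all orders.

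2020 *Mathematics Subject Classification*: 65J15, 65Y20, 47J25.

*Key words and phrases*: Newton's method, Banach space, optimal radius of convergence, center-Lipschitz condition, lower complexity bound.

## 1. Introduction

Let $E_1,E_2$ be real Banach spaces, let $F:E_1\to E_2$ be $m$ times continuously Fréchet differentiable, and let $x^*$ solve
$$F(x)=0. \tag{1}$$
We write $U(z,r)$ for the open ball with center $z$ and radius $r$. Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{2}$$
is known to converge to $x^*$ from a ball whose radius depends on the smoothness of $F$. For Lipschitz $F'$ the radius was found by Rheinboldt [11], Traub and Woźniakowski [13] and Ypma [15]. Wang [14] treated general majorants. Argyros [1] showed that conditions on the $m$th derivative, centered at $x^*$, can give a larger ball.

These results concern one fixed iteration. We ask how far the ball can be enlarged under such hypotheses when any method is allowed, and at what cost.

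Fix an integer $m\ge1$ and a number $\lambda\ge0$ with $\nu=m+\lambda>1$. Fix also $\alpha_2,\dots,\alpha_m\ge0$ and $\alpha_{m+1},\beta>0$. For $1\le\alpha\le\infty$, let $T(\alpha)$ be the class of operators $F$ with a zero $x^*$, unique in $U(x^*,\alpha)$, such that
$$\|F^{(i)}(x^*)\|\le\alpha_i\qquad(2\le i\le m), \tag{3}$$
and, for all $x\in U(x^*,\alpha)$,
$$\|F^{(m)}(x)-F^{(m)}(x^*)\|\le\alpha_{m+1}\|x-x^*\|^\lambda, \tag{4}$$
$$F'(x)^{-1}\text{ exists and }\ \|F'(x)^{-1}\|\le\beta. \tag{5}$$
Conditions (3) and (4) are those of [1, (14), (15), (69)], without the normalizing factor $F'(x^*)^{-1}$. Condition (5) is Mysovskikh's classical hypothesis [6]. In [1] a bound on the inverse is derived on a small ball, whereas here it is an additional assumption. Theorem 3 shows that it cannot be omitted.

A *method with $N$ evaluations* is given the spaces, the above constants, a point $x_0$ and a bound $r\ge\|x_0-x^*\|$. It chooses $N$ points one after another. At each of them it is told the value of $F$ and of all its existing derivatives. It then returns a point. Its choices may be random, and only evaluations are counted.

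Let $R(N,\alpha)$ be the supremum of those $r$ for which, in every pair of spaces, some such method returns a point within distance $1$ of $x^*$. This must happen with probability at least $1/2$ for every $F\in T(\alpha)$ and every $x_0$ with $\|x_0-x^*\|\le r$. Put
$$\theta=\frac{m-1}{\nu(\nu-1)}. \tag{6}$$
Our main result (Theorem 4) is that, for $N\ge3$,
$$c\min\{\alpha^{1/\nu},N^\theta\}\le R(N,\alpha)\le C\min\{\alpha^{1/\nu},N^\theta(\log N)^C\}. \tag{7}$$
Here and below, $c$ and $C$ are positive constants depending only on $m,\lambda,\beta$ and the $\alpha_i$.

The first inequality in (7) comes from continuation. For Lipschitz $F'$, arguments of this kind are found in Deuflhard [3], Nesterov [8] and Polyak and Tremba [10]. The estimate looks very wasteful. It lets the iterates travel a distance $r^\nu$, in steps of length $r^{-\nu\lambda/(m-1)}$, to reach a solution known to lie within distance $r$. Our contribution is to show that no method can avoid this cost, apart from logarithms.

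Yudin and Gasnikov [16] recently obtained lower bounds for methods of Gauss–Newton type, using instances built on a single equation. Jang and Ryu [4] showed that higher derivatives do not speed up the computation of fixed points. We know of no published matching bounds in terms of $\|x_0-x^*\|$ under (3)–(5).

We use the familiar device of revealing coordinates one after another (Nemirovsky and Yudin [7], Carmon et al. [2]). The recursion (10) below is modeled on Pitman's transform [9] and on the box–ball system with a carrier [12]. The main difficulty is to join $x_0$ to $x^*$ by a short, smooth, hidden passage while keeping $F'^{-1}$ bounded on the whole space.

## 2. Convergence analysis

We start with a classical form of Hadamard's theorem.

**LEMMA 1.** *Let $H$ be continuously differentiable on $U(z,\rho)$, with $\|H'(x)^{-1}\|\le b$ there, and put $V=U(H(z),\rho/b)$. There is a $b$-Lipschitz map $G:V\to U(z,\rho)$ with $H\circ G=\mathrm{id}$ and $G(H(z))=z$. If a path $\gamma$ in $U(z,\rho)$ starts in $G(V)$ and $H\circ\gamma$ stays in $V$, then $\gamma=G\circ H\circ\gamma$.*

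*Proof.* For the existence of $G$ see John [5]. The set of parameters at which $\gamma=G\circ H\circ\gamma$ is nonempty and closed. It is open because $H$ is locally injective. ∎

**THEOREM 1.** *Let $m\ge2$, $r\ge1$ and $\alpha\ge Cr^\nu$. There is a deterministic method with the following property. If $F\in T(\alpha)$ and $\|x_0-x^*\|\le r$, then after at most $Cr^{1/\theta}$ evaluations of $F,F',\dots,F^{(m-1)}$ it returns a point of $U(x^*,1)$ from which (2) converges quadratically to $x^*$.*

*Proof.* By (3), (4) and Taylor's formula,
$$\|F^{(i)}(x)\|\le C(1+\|x-x^*\|)^{\nu-i}\qquad(2\le i\le m,\ x\in U(x^*,\alpha)). \tag{8}$$
Let $\ell(x)=F(x_0)+F'(x_0)(x-x_0)$. By (8) there is $\eta=Cr^\nu\ge1$ such that $\|F-\ell\|\le\eta/4$ on the closed ball $\overline U(x_0,r)$. We take the constant in the hypothesis so large that $\alpha>2r+2\beta\eta$. Let $G$ be the map given by Lemma 1 for $F$ on $U(x^*,\alpha)$.

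Since $\|\ell(x^*)\|\le\eta/4$, the method can choose $x_1\in\overline U(x_0,r)$ with $\|\ell(x_1)\|\le\eta/4$ without any further evaluation. Then $\|F\|\le\eta/2$ on the segment $[x^*,x_1]$. Hence $x_1=G(F(x_1))$.

Let $M=C\eta^\lambda\ge1$ bound $\|F^{(m)}\|$ on $U(x^*,2\beta\eta)$. Choose $s=cM^{-1/(m-1)}\le1$ so that
$$M(3\beta s)^{m-1}\le1/(4\beta).$$
Suppose that $x_n=G(F(x_n))$ and $0<e_n:=\|F(x_n)\|\le\eta/2$. Put $s_n=\min\{s,e_n\}$, and let $Q_n$ be the Taylor polynomial of $F$ at $x_n$ of degree $m-1$. On $U(x_n,3\beta s_n)\subseteq U(x^*,2\beta\eta)$ we have
$$\|Q_n'(x)-F'(x)\|\le\frac1{4\beta},\qquad \|Q_n(x)-F(x)\|\le\frac{\|x-x_n\|}{4\beta},$$
and so $\|Q_n'(x)^{-1}\|\le2\beta$. Lemma 1, applied to $Q_n$, gives a path $\gamma$ starting at $x_n$ with
$$Q_n(\gamma(t))=(1-t/e_n)F(x_n),\qquad\|\gamma(t)-x_n\|\le2\beta t\qquad(0\le t\le s_n). \tag{9}$$
This path is determined by $Q_n$ alone, and $\|F(\gamma(t))\|\le e_n-t/2$. Set $x_{n+1}=\gamma(s_n)$. Then $e_{n+1}\le e_n-s_n/2$, and $x_{n+1}=G(F(x_{n+1}))$ by Lemma 1.

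After at most $1+\eta/s\le Cr^{1/\theta}$ steps we have $e_n\le s$. From then on each step at least halves $e_n$. Since $\|x_n-x^*\|\le\beta e_n$, a bounded number of further steps brings $x_n$ within any fixed distance of $x^*$. Finally, by (5) and (8), a Newton step from $x\in U(x^*,1)$ has error at most $C\|x-x^*\|^2$. ∎

**REMARK 1.** For $m=2$, (9) is the damped Newton step
$$x_{n+1}=x_n-\min\{1,s/\|F(x_n)\|\}\,F'(x_n)^{-1}F(x_n).$$
If $\|F'(x^*)\|$ is also bounded by a fixed constant, we may enlarge $\eta$ by a constant factor and take $x_1=x_0$.

We turn to the second inequality in (7). Finite-dimensional spaces carry the max-norm. The next lemma gives a long recursion whose derivatives and inverse are controlled independently of its length.

**LEMMA 2.** *Let $P(t,\pi)$ be a $C^\infty$ function on $\mathbb R\times\mathbb R^2$ with $0\le P_t\le1$. For $u=(u_0,\dots,u_K)$ define $y=(y_1,\dots,y_K)$ by*
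$$y_{K+1}=0,\qquad y_j=u_j-P(u_{j-1}-y_{j+1},\pi)\quad(j=K,\dots,1). \tag{10}$$
*Let $L,l\ge1$. Suppose that, at a given $\pi$ and for all $t$, every partial derivative of $P$ of order $1\le|\gamma|\le m$, other than $P_t$, satisfies*
$$|\partial^\gamma P|\le L\,l^{1-|\gamma|}(1-P_t+1/K). \tag{11}$$
*Then at this $\pi$ the derivatives of $y$ with respect to $(u,\pi)$ satisfy*
$$\|D^ky\|\le CL^Cl^{1-k}\qquad(1\le k\le m), \tag{12}$$
*and the differentials satisfy*
$$\|dy\|\le3\|du\|+4L\|d\pi\|,\qquad \|du\|\le3\max\{|du_0|,\|dy\|\}+4L\|d\pi\|. \tag{13}$$

*Proof.* We use the following observation, which is immediate by induction. If $0\le d_j\le1$, $b,b'\ge0$ and
$$|z_j|\le d_j|z_{j+1}|+(1-d_j)b+b'/K\qquad(1\le j\le K),$$
then
$$|z_j|\le\max\{|z_{K+1}|,b\}+b'. \tag{14}$$

Put $t_j=u_{j-1}-y_{j+1}$, $d_j=P_t(t_j,\pi)$, $S_j=u_j+u_{j-1}$ and $\mu_j=y_j+u_{j-1}$. Then
$$t_j=S_j-\mu_{j+1},\qquad \mu_j=S_j-P(t_j,\pi),\qquad \mu_{K+1}=u_K.$$
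Therefore
$$d\mu_j=d_j\,d\mu_{j+1}+(1-d_j)\,dS_j-P_\pi\,d\pi.$$
By (11), the last term has modulus at most $2L(1-d_j+1/K)\|d\pi\|$. So (14) gives $|d\mu_j|\le2\|du\|+4L\|d\pi\|$. This proves the first part of (13), and (12) for $k=1$.

For $k\ge2$ the chain rule gives $D^k\mu_j=d_jD^k\mu_{j+1}+R_j$, where $R_j$ is a sum of boundedly many terms. Each term is a derivative $\partial^\gamma P$ with $|\gamma|\ge2$, multiplied by $|\gamma|$ derivatives of $(t_j,\pi)$. The orders of these derivatives are less than $k$ and add up to $k$. By (11) and induction on $k$,
$$\|R_j\|\le CL^Cl^{1-k}(1-d_j+1/K).$$
As $D^k\mu_{K+1}=0$, (14) yields (12).

Finally, put $\sigma_j=u_j+y_{j+1}$. Then $t_j=\sigma_{j-1}-y_j-y_{j+1}$ and $\sigma_j=y_j+y_{j+1}+P(t_j,\pi)$. Hence
$$d\sigma_j=d_j\,d\sigma_{j-1}+(1-d_j)(dy_j+dy_{j+1})+P_\pi\,d\pi.$$
Applying (14) with the order of the indices reversed gives the second part of (13). ∎

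Call a $C^\infty$ map $f$ of $\mathbb R^{n+1}$ into itself, in the variables $v_0,\dots,v_n$, a *chain* if the following holds for $1\le j\le n-2$. On the open set
$$Z_j=\{v:\ |v_i|<1/2\text{ for }j\le i\le n\},$$
the vector $f(v)-v$ depends only on $v_0,\dots,v_{j+1}$, and its components with index greater than $j$ vanish.

From now on $K\ge3$, and $X\lesssim Y$ means $X\le C(\log K)^CY$. Fix a nondecreasing $C^\infty$ function $g$ with $g=0$ on $(-\infty,0]$, $g=1$ on $[1,\infty)$, and $1-g(t)=e^{-1/(1-t)}$ for $t<1$ close to $1$. Then
$$|g^{(k)}|\lesssim1-g+1/K\qquad(1\le k\le m). \tag{15}$$
Only $t<1$ close to $1$ needs checking. There $|g^{(k)}(t)|\le Cz^{2k}e^{-z}$ with $z=1/(1-t)$. This is $\lesssim e^{-z}$ if $z\le2\log K$, and at most $C/K$ otherwise.

We now construct a chain whose zero is joined to the origin through a region where the map varies only on the scale $K$.

**LEMMA 3.** *There is a chain $H$ on $\mathbb R^{K+2}$, in the variables $(u,w)=(u_0,\dots,u_K,w)$, such that for $1\le k\le m$:*

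(a) *$\|H^{(k)}\|\lesssim1$ and $\|H'^{-1}\|\lesssim1$ everywhere;*

(b) *$\|H^{(k)}\|\lesssim K^{1-k}$ wherever $u_0<K$ or $w>2K$;*

(c) *$H$ vanishes at a point $(u^*,4K)$ with $\|u^*\|=10K$, and is affine on the ball of radius $K$ about it.*

*Proof.* Put
$$\varphi(t)=\int_0^tg(\tau-1)\,d\tau,\qquad q(t)=\int_0^tg(21-|\tau|/K)\,d\tau.$$
Then $\varphi(t)=0$ for $t\le1$. For some $\kappa\in[1,2]$ we have $\varphi(t)\ge t-\kappa$, with equality for $t\ge2$. Also $q(t)=t$ for $|t|\le20K$, and $|q|\le21K$. Define
$$p_1(t)=q(\varphi(t)),\qquad p_2(t)=q(t-\kappa).$$
We have $0\le p_i'\le1$ and $p_2\le p_1$. Moreover $p_1=\varphi$ for $t\le2$, and $p_1=p_2$ for $t\ge2$. By (15), for $2\le k\le m$,
$$|p_1^{(k)}|\lesssim1-p_1'+1/K,\qquad |p_2^{(k)}|\lesssim K^{1-k}(1-p_2'+1/K). \tag{16}$$
Considering $t\le1$, $1\le t\le2$ and $t\ge2$ separately, we also get
$$|(p_1-p_2)^{(k)}|\lesssim K(1-p_1')+1\qquad(0\le k\le m). \tag{17}$$

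Let $a=g(u_0/K-1)$ and $b=g(w/K-1)$. In (10) take $\pi=(u_0,w)$ and
$$P=(1-b)\,a\,p_1(t)+b\,p_2(t).$$
Define
$$H(u,w)=(u_0-10K,\ y_1,\dots,y_K,\ w-\Delta),\qquad \Delta=4K\,g(u_0/K-2)\,g(u_K/K-1).$$

*Derivatives.* Put $B=1-P_t+1/K$, so that
$$B=(1-b)(1-ap_1')+b(1-p_2')+1/K.$$
Note that $1-ap_1'\ge\max\{1-a,1-p_1'\}$. We check (11) with $l=1$ and $L\lesssim1$.

- Derivatives of $P$ of order at least $2$ in $t$ alone are $\lesssim B$ by (16).
- A derivative involving $u_0$ is a product of derivatives of $1-b$, $a$ and $p_1$. By (15) it is
$$\lesssim(1-b+1/K)\cdot K^{-1}(1-a+1/K)\cdot K\lesssim B.$$
- A derivative involving $w$ but not $u_0$ is a derivative of $b$ multiplied by $(p_2-ap_1)^{(k)}$. By (15) and (17) it is
$$\lesssim K^{-1}(1-b+1/K)\,[K(1-a)+K(1-p_1')+1]\lesssim B.$$

If $u_0<K$ or $w>2K$, then locally $P=bp_2$ and $B=(1-b)+b(1-p_2')+1/K$. By (15), (16) and the bound $|p_2^{(k)}|\lesssim K^{1-k}$ for $k\ge0$, condition (11) then holds with $l=K$. Since $\|\Delta^{(k)}\|\le CK^{1-k}$, Lemma 2 proves (b) and the first half of (a).

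*The inverse.* The relations $u_j=y_j+P(u_{j-1}-y_{j+1},\pi)$ express $u$ as a function of $(u_0,y,w)$. With the notation $t_j,d_j$ from the proof of Lemma 2, the partial derivative of $u_K$ with respect to $w$ is
$$\sigma=\sum_{j=1}^KP_w(t_j,\pi)\,d_{j+1}\cdots d_K.$$
If $u_0\ge2K$, then $a=1$ and $P_w=b_w(p_2-p_1)\le0$, so $\sigma\le0$. If $u_0<2K$, then $\Delta_{u_K}=0$. As $0\le\Delta_{u_K}\le C$, in both cases $1-\sigma\Delta_{u_K}\ge1$.

Now let $\|dH\|\le1$, so that $|du_0|\le1$ and $\|dy\|\le1$. By (13), $|du_K-\sigma\,dw|\lesssim1$. The last component of $dH$ therefore gives $|(1-\sigma\Delta_{u_K})\,dw|\lesssim1$. Hence $|dw|\lesssim1$, and (13) gives $\|du\|\lesssim1$. This proves (a).

*The zero.* Put $u_j^*=10K-\kappa j\in[8K,10K]$. On the ball of radius $K$ about $(u^*,4K)$ we have $b=1$ and $\Delta=4K$. At its center (10) gives $y=0$, so $H$ vanishes there. By the first part of (13), $|t_j-\kappa|\le14K$ throughout the ball. There $P=t-\kappa$, which proves (c).

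*The chain property.* On $Z_j$, with $1\le j\le K-1$, we have $b=0$ and $\Delta=0$. Since $p_1(t)=0$ for $t\le1$, descending induction in (10) gives $y_i=u_i$ for $j<i\le K$. Consequently $y_j,\dots,y_1$ depend only on $u_0,\dots,u_{j+1}$. ∎

Next we move the zero close to the origin. The required change of variables has large derivatives, but only where Lemma 3(b) applies.

**LEMMA 4.** *Let $\rho=K^{(1+\lambda)/\nu}\ge3$ and $\zeta=(0,\dots,0,\rho)$. There is a chain $f$ on $\mathbb R^{K+2}$ which vanishes at $\zeta$, is affine near $\zeta$, and satisfies for all $v$*
$$\|f'(v)^{-1}\|\lesssim1,\qquad \|f^{(m)}(v)-f^{(m)}(\zeta)\|\lesssim K^{-\lambda}\|v-\zeta\|^\lambda. \tag{18}$$

*Proof.* Note that $\rho\le K$. Put $f=H\circ\Sigma_2\circ\Sigma_1$, where
$$\Sigma_1(u,w)=(u,\widetilde w),\qquad \widetilde w=w+(4K-\rho)\,g(3w/\rho-1)\,g(2-2u_0/K),$$
$$\Sigma_2(u,w)=(u+g(w/K-2)\,u^*,\ w).$$
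Both maps are the identity for $|w|<1/2$, so $f$ is a chain.

We have $\partial\widetilde w/\partial w\ge1$ and $|\partial\widetilde w/\partial u_0|\le C$. Hence $\Sigma_1'^{-1}$ is bounded by $C$, and the same is clearly true of $\Sigma_2'^{-1}$. With Lemma 3(a), this gives the first part of (18).

On $U(\zeta,\rho/4)$ the map $\Sigma_2\circ\Sigma_1$ is the translation taking $\zeta$ to $(u^*,4K)$. By Lemma 3(c), $f(\zeta)=0$ and $f$ is affine on this ball.

For $k\ge1$,
$$\|\Sigma_1^{(k)}\|\le CK\rho^{-k},\qquad \|\Sigma_2^{(k)}\|\le CK^{1-k}.$$
Suppose that $u_0<K$. Then either $\widetilde w>2K$, or $\Sigma_2$ fixes the point $(u,\widetilde w)$. In both cases $H$ is evaluated in the region of Lemma 3(b), and the chain rule gives
$$\|f^{(m)}(v)\|\lesssim K\rho^{-m}=(\rho/K)^\lambda. \tag{19}$$
In particular, (19) holds at $\zeta$. If $u_0>K$, then $\Sigma_1$ is locally the identity, so $\|f^{(m)}(v)\|\lesssim1$. By continuity this also holds for $u_0=K$.

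The second part of (18) now follows. Its left side is zero when $\|v-\zeta\|<\rho/4$. At the other points with $u_0<K$ we use (19). At points with $u_0\ge K$ we use $\|v-\zeta\|\ge K$. ∎

Given a chain $f$ on $\mathbb R^{n+1}$ and indices $0=i_0<i_1<\dots<i_n$, let $\widehat f:c_0\to c_0$ act as $f$ on the coordinates $i_0,\dots,i_n$ and as the identity on all the others.

**LEMMA 5.** *Let $n\ge2N+1$ and $\varepsilon>0$. For every method with $N$ evaluations, the indices can be chosen so that the following holds with probability at least $1-\varepsilon$. The point returned on input $\widehat f$ has its $i_n$th coordinate less than $1/2$ in modulus.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be the evaluation points, and let $\xi_{N+1}$ be the returned point. Let $\Omega_k$ be the event that, for each $l\le k$, all coordinates of $\xi_l$ with index at least $i_{2l-1}$ are less than $1/2$ in modulus. Let $\Omega_0$ be the whole probability space.

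For $k\le N$, apply the chain property with $j=2l-1$, $l\le k$. It shows that the event $\Omega_k$, and the first $k$ answers on this event, do not depend on the indices after $i_{2k}$. Hence neither does $\xi_{k+1}$ on $\Omega_k$.

Suppose that $i_1,\dots,i_{2k}$ have been chosen. Since $\xi_{k+1}$ takes values in $c_0$, we can choose $i_{2k+1}$ so large that $\Omega_k\setminus\Omega_{k+1}$ has probability at most $\varepsilon/(N+1)$. If $k<N$, put $i_{2k+2}=i_{2k+1}+1$ and continue. The indices after $i_{2N+1}$ are arbitrary. The conclusion holds on $\Omega_{N+1}$. ∎

We can now show that the exponent in Theorem 1 cannot be improved.

**THEOREM 2.** *Let $N\ge3$, $\varepsilon>0$ and $r\ge CN^\theta(\log N)^C$. For every method with $N$ evaluations started at $x_0=0$, there is a $C^\infty$ operator $F:c_0\to c_0$ in $T(\infty)$ with $\|x^*\|=r$ such that, with probability at least $1-\varepsilon$, the returned point is at distance at least $3r/4$ from $x^*$.*

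*Proof.* Let $K$ be a fixed multiple of $N$, so large that $K\ge2N$ and $\rho\ge3$ in Lemma 4. Let $\Lambda\ge1$, $\Lambda\lesssim1$, serve as the implied factor in both parts of (18). These estimates also hold for $\widehat f$, whatever the indices. Put
$$\delta=r/\rho,\qquad F(x)=\beta^{-1}\Lambda\delta\,\widehat f(x/\delta).$$
Then (5) holds on all of $c_0$, so $F$ is a diffeomorphism by Hadamard's theorem. Its only zero is $x^*=re_{i_{K+1}}$, where $e_i$ denotes the $i$th unit vector. Condition (3) holds because $F$ is affine near $x^*$. By (18),
$$\|F^{(m)}(x)-F^{(m)}(x^*)\|\le\beta^{-1}\Lambda^2\delta^{1-\nu}K^{-\lambda}\|x-x^*\|^\lambda.$$
Thus (4) holds as soon as
$$r\ge\Big(\frac{\Lambda^2}{\beta\alpha_{m+1}}\Big)^{1/(\nu-1)}K^{(1+\lambda)/\nu-\lambda/(\nu-1)}.$$
The exponent of $K$ equals $\theta$, so this follows from the hypothesis on $r$.

The numbers $\Lambda$ and $\delta$ do not depend on the indices. A method for $F$ is therefore a method for $\widehat f$. By Lemma 5 the indices can be chosen so that, with probability at least $1-\varepsilon$, the error is at least $\delta(\rho-1/2)\ge3r/4$. ∎

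The restriction on $\alpha$ in Theorem 1 is also necessary, and no finite number of evaluations compensates for it.

**THEOREM 3.** *Let $E$ be $c_0$ or $\ell^2$, let $C\alpha^{1/\nu}\le r\le\alpha<\infty$, and let $\varepsilon>0$. For every $N$ and every method with $N$ evaluations started at $0$, there is a $C^\infty$ operator $F:E\to E$ in $T(\alpha)$ with $\|x^*\|=r$ such that the error is at least $3r/4$ with probability at least $1-\varepsilon$. Moreover, $F$ satisfies (4) on the whole space.*

*Proof.* Fix a smooth plane curve $\Gamma=(\Gamma_1,\Gamma_2)$ with $\Gamma'\ne0$ such that

- $\Gamma(v)=(-1,v)$ for $v\le1/4$;
- $\Gamma(v)=(0,1-v)$ for $v\ge3/4$;
- $\Gamma(v)\ne0$ for $v\le3/4$.

An arch in the upper half-plane provides the middle part. Let $\chi$ be smooth and compactly supported, with $\chi(u)=u$ for $|u|\le1$. Put
$$\Psi(u,v)=\Gamma(v)+(u,0)+\chi(u)\,\big(\Gamma_2'(v)-1,\ -\Gamma_1'(v)\big).$$
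Each derivative of $\Psi$ is bounded, and $\Psi(u,v)=(u-1,v)$ for $v\le1/4$. Also $\det\Psi'(0,v)=\Gamma_1'^2+\Gamma_2'^2>0$, and $\Psi$ is affine on $\{|u|\le1,\ v\ge3/4\}$. Hence there is $c_1\in(0,1)$ such that, on the strip $|u|\le c_1$, the inverse $\Psi'^{-1}$ is bounded and $(0,1)$ is the only zero of $\Psi$.

Let $S=\alpha/c_1$, and define
$$\omega(w)=w+(S-r)\,g(3w/r-1),\qquad f(u,w)=S\,\Psi(u/S,\ \omega(w)/S).$$
We have $\omega'\ge1$ and $|\omega^{(k)}|\le CSr^{-k}$. Therefore $\|f'^{-1}\|\le C$ for $|u|\le\alpha$, and $\|f^{(m)}\|\le CSr^{-m}$ everywhere. The only zero of $f$ in the strip $|u|\le\alpha$ is $(0,r)$, and $f$ is affine on the ball of radius $r/4$ about it.

Let $F$ be a large constant $\Lambda$ times the map acting as $f$ on the coordinates $0$ and $i$ of $E$, and as the identity on the others. Then (3) holds, and (5) holds on $U(x^*,\alpha)$. Condition (4) holds everywhere provided $C\alpha r^{-m}\le\alpha_{m+1}(r/4)^\lambda$, which follows from the hypothesis.

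Near any point whose $i$th coordinate is less than $r/4$ in modulus, $F$ coincides with the affine operator $x\mapsto\Lambda(x-Se_0)$. Run the method on this affine operator. For large $i$, with probability at least $1-\varepsilon$, all $N+1$ points it produces have $i$th coordinate less than $r/4$ in modulus. On that event it behaves in the same way on $F$, whose zero is $x^*=re_i$. ∎

**THEOREM 4.** *Let $m\ge1$, $\lambda\ge0$ and $m+\lambda>1$. Then (7) holds for all $N\ge3$ and $1\le\alpha\le\infty$.*

*Proof.* Returning $x_0$ shows that $R\ge1$. This gives the first inequality when $m=1$, or when the minimum in it is bounded by a fixed constant. In the remaining cases it follows from Theorem 1.

Since $T(\infty)\subseteq T(\alpha)$, Theorem 2 gives $R\le CN^\theta(\log N)^C$. Theorem 3 gives $R\le C\alpha^{1/\nu}$ for all sufficiently large finite $\alpha$. The remaining values of $\alpha$ are covered because $R$ is nondecreasing in $\alpha$. ∎

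**REMARK 2.** Suppose that $F'(x^*)$ is known, as it is for the autonomous equations $F'=Q(F)$ considered in [1]. Then Theorem 1 may be applied to $F'(x^*)^{-1}F$. It holds under the affine invariant hypotheses of [1] together with $\|F'(x)^{-1}F'(x^*)\|\le\beta$. For the operators of Theorem 2, this last quantity is bounded by a power of $\log N$. We do not claim a constant bound for it.

**REMARK 3.** Three questions remain open.

- We have not removed the logarithmic factor in (7).
- The dependence on $N$ is a worst-case statement over Banach spaces. We have not determined it for Hilbert spaces.
- For $m\ge3$, Theorem 1 uses derivatives up to order $m-1$. We do not know whether $F$ and $F'$ alone attain the same exponent.

## 3. Applications

**EXAMPLE 1.** Let $\alpha=\infty$. Under the center-Lipschitz hypothesis of [1], that is, for $\lambda=1$, the exponent is
$$\theta=\frac{m-1}{m(m+1)}.$$
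For $m=1,2,3,4$ its values are $0$, $1/6$, $1/6$ and $3/20$.

Thus, under (5), passing from the first derivative to the second changes the problem qualitatively. With a center-Lipschitz condition on $F'$ alone, the number of evaluations needed exceeds every power of $r$. With the same condition on $F''$, the damped method of Remark 1 needs $O(r^6)$ evaluations of $F$ and $F'$. No method improves on this by more than a polylogarithmic factor.

Now let $k\ge1$, and suppose that $F^{(k)}$ is Lipschitz on the whole space, with (3) for $m=k+1$ and (5). For $(k+1)$ times continuously differentiable operators this is the case $m=k+1$, $\lambda=0$, and $\theta=1/(k+1)$. The radius over all methods is then at most of order $\alpha^{1/(k+1)}$ when (5) is known only on $U(x^*,\alpha)$.

**EXAMPLE 2.** Theorems 2 and 3 hold in $C[0,1]$, with other constants and with error $3r/8$. Let
$$\Pi x=(x(2^{-i})-x(0))_{i\ge0}\in c_0.$$
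For $v\in c_0$, let $Jv$ be the function that equals $v_i$ at $2^{-i}$, vanishes at $0$, and is linear between consecutive nodes. Then $J$ is an isometry, $\|\Pi\|\le2$ and $\Pi J=I$.

Take $F$ from either theorem, with $\alpha$, $\beta$, $\alpha_{m+1}$ replaced by $2\alpha$, $\beta/5$, $2^{-\nu}\alpha_{m+1}$. Put
$$\widetilde F(x)=5\beta^{-1}(x-J\Pi x)+JF(\Pi x).$$
Then
$$\widetilde F'(x)^{-1}=(\beta/5)(I-J\Pi)+JF'(\Pi x)^{-1}\Pi,$$
so $\widetilde F\in T(\alpha)$, with zero $Jx^*$. Each evaluation of $\widetilde F$ can be simulated by one evaluation of $F$. Finally, $\|x-Jx^*\|\ge\frac12\|\Pi x-x^*\|$.

We close with a semilocal counterpart, in which the initial residual is given instead of the distance. Here no logarithm is lost.

**THEOREM 5.** *Let $m\ge2$. Consider the $m$ times continuously differentiable operators with $\|F'^{-1}\|\le\beta$ and $\|F^{(m)}\|\le M$ on the whole space, and with $\|F(x_0)\|\le\eta$. Put*
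$$h=\beta\eta\,(\beta M)^{1/(m-1)}.$$
*Then $C(1+h)$ evaluations suffice to find $x$ with $\|F(x)\|\le\eta/10$. If $h\ge C$, then in $c_0$ no method with at most $ch$ evaluations achieves this with probability at least $1/2$ for every such operator. The constants depend only on $m$.*

*Proof.* The steps (9), with $s=c\beta^{-1}(\beta M)^{-1/(m-1)}$, prove the first assertion.

For the second, choose a smooth $\varphi$ with $\varphi=0$ for $t\le1$, $0\le\varphi'<1$ everywhere, and $\varphi'=1-e^{-t}$ for $t\ge2$. Then $\varphi(t)\ge t-3$, and $|\varphi^{(k)}|\le C(1-\varphi')$ for $2\le k\le m$. Let $K=2N+1$. Use $P=\varphi$ in (10), and put
$$f(u)=(u_0-6K,\ y_1,\dots,y_K).$$
As in Lemma 3, $f$ is a chain. By Lemma 2, $\|f'^{-1}\|\le3$ and $\|f^{(m)}\|\le C$. Also $\|f(0)\|=6K$, and the zero of $f$ has $u_K\ge3K$.

The inverse of $\widehat f$ is $3$-Lipschitz. By Lemma 5 the indices can therefore be chosen so that, with probability at least $2/3$, the returned point has residual at least
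$$(3K-1/2)/3>6K/10.$$
Take $x_0=0$ and $F(x)=3\beta^{-1}\delta\widehat f(x/\delta)$, with $\delta=\beta\eta/(18K)$. Then $\|F(x_0)\|=\eta$ and $\|F'^{-1}\|\le\beta$, and $\|F^{(m)}\|\le M$ whenever $h\ge CK$. ∎
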